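# Sharp Dwell Time Trade-Offs for Path Following with Intermittent State Feedback and Nearly Band-Limited Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that follows a path through a feedback-denied region alternates between visits to a feedback region and blackouts outside it. If only a bound on the disturbance is known, longer visits cannot extend the blackouts past a fixed limit. This paper determines how far the limit moves when the disturbance lies within $\epsilon$ of a bounded signal of bandwidth $\Omega$. The system is fully actuated, and its known drift has Lipschitz constant $c$. For visit lengths bounded below, the best worst-case maximum dwell time over all controllers is found to leading order as $\epsilon\to0$, as an explicit function of the minimum dwell time. For long visits it is $\frac{2}{\pi c}\arctan(c/\Omega)\ln(1/\epsilon)$. If the error bound is required only after a transient, short visits support blackouts that are asymptotically at least $\pi$ times longer than otherwise, with a leading term independent of $c$. Finally, for the single integrator with exact measurements, a small error tolerance, and blackouts of fixed length $T\ge2\pi/\Omega$, the shortest visits that give an ultimate bound have length of order $\epsilon^{1/(\lfloor\Omega T/\pi\rfloor-1)}$.

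## I. Introduction

A vehicle that loses its position measurement can continue for a while on a prediction, but must eventually return to a place where it can be measured. Chen, Bell, Deptula, and Dixon [1] model this situation as a switched system. They keep the tracking error within a prescribed tolerance by imposing a minimum dwell time on each visit to the feedback region and a maximum dwell time on each blackout. Their stated aim is to spend as much time as possible without feedback.

In [1], time spent with feedback buys little. The maximum dwell time stays bounded however long the preceding visit is, and a footnote observes that resetting the estimate would remove the minimum dwell time. This ceiling is unavoidable for arbitrary bounded disturbances (Remark 1). However, disturbances such as wind and odometry bias are often concentrated at low frequencies, so a visit also reveals something about the future disturbance. The two dwell times are then linked, and the question is how much blackout a visit of a given length can buy.

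Later work has used the geometry of the feedback region to relax the re-entry requirement [2], and has learned uncertain dynamics from data [3]. Safety under sporadic measurements is treated in [4], and localization from a coarse proximity signal in [5]. To the author's knowledge, none of these results gives matching bounds on the trade-off between the two dwell times.

The closest mathematical work concerns extrapolation and sampling. Landau [6] showed that noisy data on an interval determine a band-limited function only for a bounded distance beyond it. Potential theory gives sharp extrapolation rates for soft windows in [7]. The elliptic integral that appears below also governs the decay of prolate spheroidal eigenvalues [8], and the arctangent is the harmonic measure familiar from Poisson sensitivity integrals [9]. The threshold $\Omega/\pi$ is the Nyquist density, whose role is classical in prediction from past samples [10] and in sampling with derivatives [11], [12]. The compactness arguments below follow Beurling's method of weak limits [11]. Choosing a model consistent with the data, and proving lower bounds with two indistinguishable trajectories, are standard in set-membership estimation [13].

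The development in this paper gives matching closed-loop bounds for nonlinear drifts, which can amplify prediction errors exponentially. The disturbance is assumed to be band-limited up to a residual of size $\epsilon$, and $\epsilon$ tends to zero.

- Theorem 1 gives the whole trade-off curve, to leading order and for visit lengths bounded below, when the tolerance must hold from the start.
- Theorem 2 gives the sharp constant for short visits when the tolerance must hold only ultimately. The Lipschitz constant drops out.
- Theorem 3 treats blackouts of fixed length and exact measurements. The required visit length is a power of $\epsilon$ whose exponent jumps at multiples of the Nyquist interval. Matching lower bounds are proved for small tolerances in two cases, which have different exponents.

The paper is organized as follows. Sections II and III give the model and the objective. Section IV presents the controller, and Section V proves the dwell time bounds. Section VI relates them to the feedback region. Two lemmas on subharmonic functions are proved in the Appendix.

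## II. System Model

Consider the system of [1],

$$\dot x(t)=f(x(t),t)+v(t)+d(t),\tag{1}$$

where $x,v,d\in\mathbb R^n$ and the input $v$ is unconstrained. The drift $f$ is known, continuous, and globally Lipschitz in $x$ with constant $c\ge0$.

The switching signal divides time into *visits* $[t_i^a,t_i^u]$ and *blackouts* $(t_i^u,t_{i+1}^a)$, with $t_1^a=0$. During a visit the controller receives $y=x+\nu$, where $\nu$ is measurable and $\|\nu\|\le\bar\nu$. During a blackout it receives nothing. The exact feedback of [1] is the case $\bar\nu=0$.

Fix $\Omega>0$. Let $\mathcal B$ be the set of functions $g:\mathbb R\to[-1,1]$ with spectrum in $[-\Omega,\Omega]$, that is, those that extend to entire functions of exponential type at most $\Omega$. Every $g\in\mathcal B$ satisfies [14]

$$|g(\zeta)|\le e^{\Omega|\operatorname{Im}\zeta|},\qquad \sup_{\mathbb R}|g^{(j)}|\le\Omega^j .\tag{2}$$

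The set $\mathcal B$ is convex, invariant under translation, and compact under locally uniform convergence.

**Assumption 1.** The disturbance is $d=d_b+d_r$, where $\eta^Td_b/\bar d\in\mathcal B$ for every unit vector $\eta$, and $d_r$ is measurable with $\|d_r\|\le\epsilon$. The noise bound satisfies $0\le\bar\nu\le\epsilon$.

Throughout, $L\triangleq\ln(\bar d/\epsilon)$.

## III. Control Objective

Let $\bar x_d$ be a continuously differentiable reference, let $e\triangleq x-\bar x_d$, and fix a tolerance $\bar e>0$. A controller is any deterministic causal map from the switching signal and the measurements to a locally integrable input. A switching signal *obeys* $(\tau,T)$ if every visit lasts at least $\tau$ and every blackout lasts at most $T$.

The pair $(\tau,T)$ is *ultimately admissible* if, for every drift and reference as above, there are a controller and a time $t_0$ such that

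$$\|e(t)\|\le\bar e\qquad\text{for all }t\ge t_0 .$$

This bound must hold for every signal obeying $(\tau,T)$, every disturbance and noise in Assumption 1, and every initial state with $\|e(0)\|\le\bar e$. The pair is *uniformly admissible* if $t_0=0$ can be used.

For given $\tau$, let $T_{\rm uni}\le T_{\rm ult}$ be the suprema of the uniformly and ultimately admissible values of $T$. For given $T$, let $\tau_{\rm ult}$ be the infimum of the ultimately admissible values of $\tau$. In all limits, $\epsilon\to0$ with $n,c,\Omega,\bar d,\bar e$ fixed.

Every impossibility result uses the following observation.

**Lemma 1.** *Let $f(x,t)=Ax$ and fix a switching signal. Suppose $\dot z=Az+d$, where $d$ satisfies Assumption 1, and $z=0$ on every visit that begins before $t$. For every controller, one of the disturbances $\pm d$, with $e(0)=0$ and $\nu=0$, gives $\|e(t)\|\ge\|z(t)\|$.*

*Proof.* Let $x_0$ be the closed-loop trajectory with zero disturbance, noise, and initial error. Under the same input, the disturbances $\pm d$ produce $x_0\pm z$. These trajectories give the same measurements before $t$, so the controller does apply that input. At time $t$ they are $2\|z(t)\|$ apart. ∎

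**Remark 1.** Suppose only $\|d\|\le\bar d$ is known, as in [1]. Take $A=cI$, and let $d$ vanish on the first visit and be constant with norm $\bar d$ afterward. The same argument forces $T\le c^{-1}\ln(1+c\bar e/\bar d)$, or $T\le\bar e/\bar d$ if $c=0$, for every $\tau$. Any improvement beyond this value needs more information about the disturbance.

## IV. Controller and Update Law Design

At time $t_i^u$, the controller selects by a fixed rule a band-limited part $\hat d_b$ that is consistent with the data. Consistency means the following: for some residual allowed by Assumption 1, system (1) with the input already applied has a solution $\tilde x$ with $\|\tilde x-y\|\le\bar\nu$ on all visits so far. The true $d_b$ is one such choice. The input is

$$v=\begin{cases}\dot{\bar x}_d-f(\bar x_d,t)-K(y-\bar x_d),&\text{during visits},\\ \dot{\bar x}_d-f(\bar x_d,t)-\hat d_b,&\text{during blackouts}.\end{cases}\tag{3}$$

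Let $\tilde d\triangleq d_b-\hat d_b$. During a blackout,

$$\dot e=f(x,t)-f(\bar x_d,t)+\tilde d+d_r .\tag{4}$$

Hence, if $\|e(t_i^u)\|\le3\epsilon$, then throughout that blackout

$$\|e\|\le\Big(3\epsilon+\epsilon T+T\sup_{0\le s\le T}\|\tilde d(t_i^u+s)\|\Big)e^{cT}\le e_1,\tag{5}$$

where $e_1\triangleq(3\epsilon+\epsilon T+2\bar dT)e^{cT}$. Select the scalar gain $K>c$ so large that

$$K\epsilon+\bar d+\epsilon\le2\epsilon(K-c),\qquad \max(\bar e,e_1)e^{-(K-c)\tau}\le\epsilon .$$

During a visit, $\frac{d}{dt}\|e\|\le-(K-c)(\|e\|-2\epsilon)$. By induction, the error during each visit is at most $\max(2\epsilon,\|e(t_i^a)\|)$, and it is at most $3\epsilon$ after the first $\tau$ seconds.

Therefore, when $3\epsilon\le\bar e$, only the blackouts need to be checked. A bound of $\bar e$ on all blackouts gives uniform admissibility. The same bound on all blackouts that start after a fixed time $t_1$ gives ultimate admissibility, with $t_0=t_1+T+\tau$.

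On past visits $\|x-\tilde x\|\le2\bar\nu$. Subtracting the two copies of (1) shows that, for $s<t$ in a common past visit,

$$\Big\|\int_s^t\tilde d\,\Big\|\le4\bar\nu+2(c\bar\nu+\epsilon)(t-s).\tag{6}$$

For $0<h\le\tau$ and a unit vector $\eta$, define

$$g_\eta(t)\triangleq\frac1{2\bar dh}\int_{t-h}^t\eta^T\tilde d .$$

**Lemma 2.** *The function $g_\eta$ belongs to $\mathcal B$, and $|g_\eta(t)|\le C\epsilon$ whenever $[t-h,t]$ lies in a past visit. If $|g_\eta(t_i^u+s)|\le\gamma e^{cs}$ for all $\eta$ and all $s\in[0,T]$, then during the $i$th blackout*

$$\|e\|\le C(1+T)^2(\gamma+\epsilon)e^{cT}.$$

*The constant $C$ depends only on $c,\bar d,h$.*

*Proof.* The first assertion follows from the properties of $\mathcal B$ and from (6). Let $D(s)=\int_{t_i^u}^{t_i^u+s}(\tilde d+d_r)$. Cover $[t_i^u,t_i^u+s]$ by $\lceil s/h\rceil$ consecutive intervals of length $h$, working backward from its right end. The excess lies in the last visit, where (6) applies. Hence $\|D(s)\|\le C(1+T)(\gamma+\epsilon)e^{cs}$. By (4) and Grönwall's inequality,

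$$\|e(t_i^u+s)\|\le3\epsilon e^{cs}+\|D(s)\|+c\int_0^se^{c(s-r)}\|D(r)\|\,dr,$$

which gives the result. ∎

## V. Switched System Analysis

Fix $\tau_0>0$. Below, $C$ denotes a positive constant that may change between occurrences. It depends only on the fixed parameters, on $\tau_0$, and on an auxiliary number $\delta$.

### A. Uniform bounds

Let $\alpha=\tau/2$. For $b>\alpha$ and $\mu\ge0$, define the decreasing function

$$\xi(\mu)\triangleq\sqrt{\frac{\Omega^2b^2+\mu^2\alpha^2}{\Omega^2+\mu^2}}-\alpha .$$

With $B\triangleq b-\alpha=\xi(0)$, direct calculation gives

$$\xi(\mu)=\frac{\Omega^2B}{\Omega^2+\mu^2}\,q(\mu),\qquad q(\mu)\triangleq\frac{B+2\alpha}{\xi(\mu)+2\alpha},\tag{7}$$

where $q$ is increasing and $1\le q\le1+B/(2\alpha)$. Thus $\int_0^\infty\xi$ is finite, and it increases continuously from $0$ to $\infty$ with $b$. Determine $b$, and then $\mathcal T$, by

$$\int_0^\infty\xi(\mu)\,d\mu=L,\qquad \mathcal T(\tau,L)\triangleq\frac1c\int_0^c\xi(\mu)\,d\mu .\tag{8}$$

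Expressions with $c$ in a denominator are understood as limits when $c=0$, so that $\mathcal T=B$ in that case. Note that $c\mathcal T\le L$ and $\mathcal T(\lambda\tau,\lambda L)=\lambda\mathcal T(\tau,L)$.

**Theorem 1.** *Under Assumption 1, uniformly in $\tau\ge\tau_0$ and $\bar\nu\in[0,\epsilon]$,*

$$T_{\rm uni}=(1+o(1))\,\mathcal T(\tau,L).$$

*Controller (3) attains this value for every drift. No controller exceeds it for $f(x,t)=cx$, even with exact measurements.*

The proof uses a comparison function that is constructed in the Appendix.

**Lemma 3.** *There is a continuous subharmonic function $u$ on $\mathbb C$, with $u(\bar\zeta)=u(\zeta)$, that has the following properties.*

(a) *$u(\zeta)\le\Omega|\operatorname{Im}\zeta|$, and $u=-L$ on $[-\alpha,\alpha]$.*

(b) *$u(\alpha+s)\le-c(\mathcal T-s)$ for $s\ge0$, with equality at $s=\xi(c)$.*

(c) *If $g\in\mathcal B$ and $|g|\le e^{-L}$ on $[-\alpha,\alpha]$, then $|g|\le e^u$ everywhere.*

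(d) *Off the real axis, $|\nabla u|^2\le\Omega^2\big(1+(b^2-\alpha^2)/|\zeta^2-\alpha^2|\big)$.*

*Moreover,*

$$L=\Omega\int_\alpha^b\sqrt{\frac{b^2-s^2}{s^2-\alpha^2}}\,ds,\tag{9}$$

*and, for $\tau\ge\tau_0$ and large $L$,*

$$\frac{L}{C\ln L}\le\xi(c)\le\mathcal T\le B\le\frac{2L}{\pi\Omega}.\tag{10}$$

The proof also uses the Ohsawa–Takegoshi extension theorem [15] in the following one-variable form. There is an absolute constant $C_0$ such that, for every subharmonic $U$ on $\mathbb C$ and every $\zeta_*$ with $U(\zeta_*)>-\infty$, some entire function $H$ satisfies

$$H(\zeta_*)=e^{U(\zeta_*)/2},\qquad \int_{\mathbb C}\frac{|H|^2e^{-U}}{(1+|\zeta-\zeta_*|^2)^2}\,dA\le C_0 .\tag{11}$$

*Proof of Theorem 1.* Fix $0<\delta<1/3$ and write $\mathcal T=\mathcal T(\tau,L)$.

*Sufficiency.* First let $c>0$, and take $T=(1-2\delta)\mathcal T$ and $h=\delta\tau_0$. For small $\epsilon$, Lemma 2 gives $|g_\eta|\le e^{-(1-\delta)L}$ on $[t_i^u-(1-\delta)\tau,t_i^u]$. Apply Lemma 3(b) and (c) with parameters $((1-\delta)\tau,(1-\delta)L)$ to obtain

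$$|g_\eta(t_i^u+s)|\le e^{-c(1-\delta)\mathcal T}e^{cs},\qquad s\ge0.$$

Since $\epsilon\le\bar de^{-c\mathcal T}$, Lemma 2 bounds the error in every blackout by $CL^2e^{-c\delta\mathcal T}$. This tends to zero by (10).

If $c=0$, apply this result with a small Lipschitz constant $c'>0$. By (7), the corresponding value of (8) is at least $B\Omega^2/(\Omega^2+c'^2)$, which tends to $B$ as $c'\to0$.

*Necessity.* The aim is to construct a disturbance that is invisible during the first visit and then grows as early as possible. Let $\lambda=1+3\delta$. In this part, $u,\alpha,b,B,\xi$ belong to the parameters $(\lambda\tau,\lambda L)$. Set

$$s_*=\xi(c),\qquad\zeta_*=\alpha+s_*,\qquad U=(1-\delta)u .$$

Take $H$ from (11) and define

$$g(\zeta)=H(\zeta)\overline{H(\bar\zeta)}\left(\frac{\sin(\delta\Omega(\zeta-\zeta_*)/6)}{\delta\Omega(\zeta-\zeta_*)/6}\right)^6 .$$

This function is entire, is nonnegative on $\mathbb R$, and has $g(\zeta_*)=e^{U(\zeta_*)}$. The sub-mean inequality for $|H|^2$ on discs of radius $\rho\le1$ gives

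$$|g(\zeta)|\le\frac{C}{\rho^2(1+|\zeta-\zeta_*|)^2}\exp\Big(\delta\Omega|\operatorname{Im}\zeta|+\max_{|\zeta'-\zeta|\le\rho}U(\zeta')\Big).\tag{12}$$

Three estimates follow from (12).

First, take $\rho=1$ and use Lemma 3(a). Then $g$ has exponential type at most $\Omega$, and $\int_{\mathbb R}g\le C_1$ for a constant $C_1$.

Second, $|\zeta^2-\alpha^2|\ge\alpha|\operatorname{Im}\zeta|$, and $(b^2-\alpha^2)/\alpha\le CL^2$ by (10). Integrating Lemma 3(d) vertically gives

$$u(\zeta)\le u(\operatorname{Re}\zeta)+CL|\operatorname{Im}\zeta|^{1/2},\qquad|\operatorname{Im}\zeta|\le1 .$$

Use (12) with $\rho=\rho_0\triangleq L^{-2}$. Since $(1-\delta)\lambda\ge1+\delta$,

$$\int_{-\alpha+\rho_0}^{\alpha-\rho_0}g\le CL^4e^{-(1+\delta)L}.\tag{13}$$

Third, $s_*\ge4$ for small $\epsilon$ by (10). For $|\zeta-\zeta_*|\le2$, it follows that

$$|\zeta^2-\alpha^2|\ge\frac{\zeta_*^2-\alpha^2}{4}=\frac{\Omega^2(b^2-\alpha^2)}{4(\Omega^2+c^2)} .$$

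By Lemma 3(d), $u$ is $C$-Lipschitz on this disc. Hence (12) with $\rho=1$ gives $|g|\le Cg(\zeta_*)$ for $|\zeta-\zeta_*|\le1$. By Cauchy's estimate, $g\ge g(\zeta_*)/2$ on a real interval of length $1/C$ about $\zeta_*$. Since $U\ge u$ on $\mathbb R$, Lemma 3(b) gives

$$\int_{\zeta_*-1}^{\zeta_*+1}g\ge C^{-1}e^{-c(\lambda\mathcal T-s_*)} .\tag{14}$$

Now define

$$G(s)=C_1^{-1}\int_{\alpha-\rho_0}^{\alpha-\rho_0+s}g .$$

Then $G\in\mathcal B$, and $G\ge0$ for $s\ge0$. For small $\epsilon$, the inequality $\tau\le2\alpha-2\rho_0$ holds, so (13) gives $\bar d|G|\le\epsilon$ on $[-\tau,0]$. By (14),

$$G(s)\ge C^{-1}e^{-c(\lambda\mathcal T-s_*)},\qquad s\ge s_*+2 .$$

Let the first visit be $[0,\tau]$, and let the first blackout have length $T=(1+4\delta)\mathcal T$. Take $d_b(t)=\bar d\,G(t-\tau)\eta$ for a unit vector $\eta$. Take $d_r=-d_b$ on $[0,\tau]$ and $d_r=0$ afterward. The solution of $\dot z=cz+d$ with $z(0)=0$ vanishes on the visit. Since $s_*\le\lambda\mathcal T$,

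$$\|z(\tau+T)\|=\bar d\int_0^Te^{c(T-s)}G(s)\,ds\ge C^{-1}\int_2^{\delta\mathcal T}e^{c(\delta\mathcal T-r)}dr\ge C^{-1}(\delta\mathcal T-2).$$

The right side tends to infinity uniformly in $\tau\ge\tau_0$. Lemma 1 shows that $(\tau,T)$ is not uniformly admissible. Since $\delta$ is arbitrary, the theorem follows. ∎

**Corollary 1.** *Uniformly in $\tau\ge\tau_0$,*

$$T_{\rm uni}\le T_{\rm ult}\le(1+o(1))\frac{2\arctan(c/\Omega)}{\pi c}\,L,\tag{15}$$

*and both inequalities are asymptotic equalities if $\tau/L\to\infty$. If instead $\tau\ge\tau_0$ and $\tau/L\to0$, then*

$$T_{\rm uni}\sim\frac{\operatorname{arsinh}(c/\Omega)}{c}\,\frac{L}{\ln(L/\tau)} .\tag{16}$$

*Proof.* Because $q$ in (7) is increasing, at most a fraction $\frac2\pi\arctan(c/\Omega)$ of $\int_0^\infty\xi$ comes from $[0,c]$. Thus $\mathcal T(\tau,L)\le\frac{2}{\pi c}\arctan(c/\Omega)L$ for every $\tau$. Given a controller and a time $t_0$, apply the necessity argument with a first visit of length $\max(\tau,t_0)$. Its uniformity in the visit length proves (15). If $\tau/L\to\infty$, then $q\to1$ uniformly by (10), which gives equality.

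If $\tau/L\to0$, then (9) gives $b/\alpha\to\infty$ and $L\sim\Omega b\ln(b/\alpha)$. Therefore $\Omega b\sim L/\ln(L/\tau)$. Also, $\xi(\mu)\sim\Omega b/\sqrt{\Omega^2+\mu^2}$ uniformly on $[0,c]$. Substitution in (8) gives (16). ∎

### B. Ultimate bounds with short visits

The obstruction in Theorem 1 occurs in the first blackout. In later blackouts the controller can combine the data from many visits.

**Theorem 2.** *Under Assumption 1, let $\tau=\tau(\epsilon)\ge\tau_0$ and $\tau/L\to0$. For every $n\ge1$ and $c\ge0$,*

$$T_{\rm ult}\sim\frac{\pi}{\Omega}\,\frac{L}{\ln(L/\tau)} .$$

*Controller (3) attains this value for every drift. No controller exceeds it for $f=0$, even with exact measurements.*

In this regime, (16) shows that $T_{\rm ult}/T_{\rm uni}$ tends to $\pi(c/\Omega)/\operatorname{arsinh}(c/\Omega)$, which is at least $\pi$.

Three tools are needed. The first concerns any signal obeying $(\tau,T)$:

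$$\text{every interval of length }T+2\tau\text{ in }[0,\infty)\text{ contains a piece of a visit of length }\tau.\tag{17}$$

Indeed, if the first $\tau$ seconds do not lie in one visit, then a new visit starts within the first $T+\tau$ seconds.

The second is a form of the classical one-sided density bound for zeros of band-limited functions. It is proved in the Appendix. The Riesz measure of a subharmonic function $w$ is $\Delta w/(2\pi)$; for $w=\ln|g|$ it counts the zeros of $g$.

**Lemma 4.** *Let $w\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $w\le\Omega|\operatorname{Im}\zeta|$. Suppose its Riesz measure dominates a measure $\mu_0$ on $(-\infty,0]$ with $\mu_0([-R,0])/R\to\varrho$. Then $\varrho\le\Omega/\pi$.*

The third produces disturbances that remain hidden through all visits.

**Lemma 5.** *Let $f(x,t)=Ax$, let the visits be $[jT,jT+\tau]$ for $j\ge0$, and suppose that $\tau<T$ and*

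$$\tau e^{\|A\|\tau}\Big(\|A\|+\frac1{T-\tau}\Big)\le1 .\tag{18}$$

*Let $d_b$ be a band-limited part as in Assumption 1, with $\|d_b\|\le\epsilon$ on the visits. Suppose that $\dot z_0=Az_0+d_b$, that $z_0(0)=0$, and that $\|z_0\|$ is $T$-periodic. Then every controller has, at arbitrarily late times, a worst-case error of at least $\max\|z_0\|-\epsilon T$.*

*Proof.* Let $\phi$ equal $z_0$ on the visits, and interpolate it linearly across the blackouts. Since $z_0(jT)=0$,

$$\|\phi\|\le\epsilon\tau e^{\|A\|\tau}\le\epsilon T .$$

Put $d_r=A\phi-\dot\phi$. On the visits $d_r=-d_b$, and on the blackouts $\|d_r\|\le\epsilon$ by (18). The function $z=z_0-\phi$ solves $\dot z=Az+d_b+d_r$ and vanishes on every visit. Apply Lemma 1. ∎

*Proof of Theorem 2.* Fix $\delta\in(0,1)$ and consider

$$T=(1\pm\delta)\frac{\pi L}{\Omega\ln(L/\tau)} .$$

For either sign, $T\to\infty$, $T/L\to0$, $\tau/T\to0$, and $\ln(T/\tau)\sim\ln(L/\tau)$.

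*Sufficiency.* Take the minus sign and $h=\tau_0/2$. It suffices to find $M$ such that, for small $\epsilon$,

$$|g_\eta|\le e^{-(c+1)T}\ \text{ on }[t_i^u,t_i^u+T]\quad\text{whenever }t_i^u\ge MT .\tag{19}$$

Lemma 2 then bounds the error in those blackouts by $C(1+T)^2(e^{-T}+\epsilon e^{cT})$, which tends to zero.

If no such $M$ exists, there is a sequence of counterexamples with $\epsilon\to0$ and $t_i^u/T\to\infty$. The subharmonic functions

$$w_\epsilon(\zeta)=T^{-1}\ln|g_\eta(t_i^u+T\zeta)|$$

satisfy $w_\epsilon\le\Omega|\operatorname{Im}\zeta|$ and $\max_{[0,1]}w_\epsilon\ge-(c+1)$. A sequence of subharmonic functions on $\mathbb C$ that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [16, Theorem 4.1.9]. Hence it may be assumed that $w_\epsilon\to w\not\equiv-\infty$, where $w\le\Omega|\operatorname{Im}\zeta|$.

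Choose $\ell>1$ with $(1-\delta)\ell<1$. For each $j\ge0$, apply (17) to the interval ending at $t_i^u-j\ell T$. By Lemma 2,

$$w_\epsilon\le-\Lambda,\qquad\Lambda\triangleq(L-C)/T,$$

on a real segment $J$ of length $r=\tau/(2T)$. Along a diagonal subsequence, the center $s_J$ of this segment converges to a point $s_j\in[-j\ell-1,-j\ell]$. The points $s_j$ are distinct, and

$$\frac{\Lambda}{\ln(1/r)}\to\beta\triangleq\frac{\Omega}{(1-\delta)\pi} .$$

Let $\Gamma$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. Away from $s_j$, it satisfies $\Gamma(\zeta)=\ln(4|\zeta-s_J|/r)+o(1)$. Let $\Gamma_1$ be its minimum on the circle $|\zeta-s_J|=1$. The maximum principle in the unit disc about $s_J$, slit along $J$, gives

$$w_\epsilon\le\Omega-\Lambda(1-\Gamma/\Gamma_1).$$

In the limit, $w\le\Omega+\beta\ln|\zeta-s_j|$ near $s_j$. Thus the Riesz measure of $w$ has an atom of mass at least $\beta$ at every $s_j$. These atoms have density $\beta/\ell>\Omega/\pi$, which contradicts Lemma 4. This proves (19).

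*Necessity.* Take the plus sign, $A=0$, and $k=\lfloor\Omega T/\pi\rfloor$. In one coordinate, let

$$z_0(t)=2\bar e\sin^k(\pi t/T),\qquad d_b=\dot z_0 .$$

The bandwidth is $k\pi/T\le\Omega$. Since $k|\sin^{k-1}\theta\cos\theta|\le\sqrt k$, the bound $|d_b|\le2\pi\bar e\sqrt k/T\le\bar d$ holds for small $\epsilon$. On the visits of Lemma 5,

$$|d_b|\le2\bar e\,\Omega(\pi\tau/T)^{k-1}\le\epsilon,$$

because $(k-1)\ln(T/(\pi\tau))\sim(1+\delta)L$. Condition (18) holds, so every controller has worst-case error at least $2\bar e-\epsilon T>\bar e$ at arbitrarily late times. ∎

### C. Blackouts of fixed length

When $T$ is fixed, the required visit length tends to zero with $\epsilon$. Its order depends on how many derivatives of $d_b$ each visit must reveal.

**Theorem 3.** *Under Assumption 1 with $\bar\nu=0$, fix $T>0$ and let $k=\lfloor\Omega T/\pi\rfloor$. Put $m=\max(k-1,0)$ if $n=1$ or $c=0$, and put $m=k$ otherwise. The following statements hold for all small $\epsilon$, with $C$ depending also on $T$.*

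(i) *If $m=0$, then $\tau_{\rm ult}=0$. If $m\ge1$, then $\tau_{\rm ult}\le C\epsilon^{1/m}$.*

(ii) *If $m\ge1$, then $\tau_{\rm ult}\ge\frac T\pi(\epsilon/\bar d)^{1/m}$ in each of two cases:*

- *$n=1$ or $c=0$, with $\bar e<\bar d/\Omega$;*
- *$n\ge2$ and $c\ge(k+2)\pi/T$, with $\bar e<\bar d/(2c)$.*

*Proof.* (i) Consider any sequence of runs of (3), with a blackout selected in each, such that

$$\epsilon\to0,\qquad\tau\to0,\qquad\epsilon/\tau^m\to0,\qquad t_i^u\to\infty .$$

It will be shown that $\tilde d(t_i^u+\cdot)\to0$ locally uniformly. By (5), there is then a $\delta>0$ such that $(\tau,T)$ is ultimately admissible whenever $\epsilon$, $\tau$, and $\epsilon/\tau^m$ are at most $\delta$. This proves (i).

Fix a unit vector $\eta$ and let $g_\epsilon=\eta^T\tilde d(t_i^u+\cdot)/(2\bar d)\in\mathcal B$. By compactness, it is enough to show that every subsequential limit $g$ is zero.

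Since $\bar\nu=0$, (6) gives $|g_\epsilon|\le\epsilon/\bar d$ on past visits. On a piece $[s,s+\tau]$ of such a visit, (2) shows that the degree-$m$ Taylor polynomial of $g_\epsilon$ at $s$ is $O(\epsilon+\tau^{m+1})$. Equivalence of norms on polynomials of degree $m$ gives

$$|g_\epsilon^{(p)}(s)|\le C(\epsilon+\tau^{m+1})\tau^{-p}\to0,\qquad0\le p\le m .$$

Choose $\ell>1$ with $(k+1)/(\ell T)>\Omega/\pi$. By (17) and a diagonal argument, $g$ has a zero of multiplicity at least $m+1$ at some limit of visit times $s_j\in[-j\ell T-T,-j\ell T]$, for every $j\ge0$. If $m=k$, Lemma 4 applied to $\ln|g|$ gives $g=0$.

If $n=1$ or $c=0$, there is one more zero in each interval $(s_{j+1},s_j)$. To see this, note that $z=\eta^T(x-\tilde x)$ vanishes on past visits and satisfies

$$\dot z=\kappa(t)z+\eta^T\tilde d+O(\epsilon),\qquad|\kappa|\le c .$$

By variation of constants, a weighted integral of $g_\epsilon$ between the two visit times is $O(\epsilon)$. The weights are positive and bounded above and below, uniformly along the sequence. Hence $g$ cannot have a strict constant sign on $(s_{j+1},s_j)$. Each $j$ therefore contributes at least $m+2\ge k+1$ zeros, and Lemma 4 again gives $g=0$.

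(ii) Let $\tau=\frac T\pi(\epsilon/\bar d)^{1/m}$. Condition (18) holds for small $\epsilon$ in both constructions below.

In the first case, take $A=0$, $z_0=(\bar d/\Omega)\sin^k(\pi t/T)$, and $d_b=\dot z_0$ in one coordinate. Then $|d_b|\le\bar d$, and $|d_b|\le\bar d(\pi\tau/T)^{k-1}=\epsilon$ on the visits. Lemma 5 gives an error of at least $\bar d/\Omega-\epsilon T>\bar e$.

In the second case, identify two coordinates with $\mathbb C$. Let $A$ act there as multiplication by $i\omega$, where $\omega=(k+2)\pi/T\le c$, and let $A$ vanish on the other coordinates. Take

$$d_b(t)=\bar d\sin^k(\pi t/T),\qquad z_0(t)=e^{i\omega t}\int_0^te^{-i\omega s}d_b(s)\,ds .$$

The integrand is a linear combination of the functions $e^{-2\pi ijs/T}$ with $1\le j\le k+1$. It is thus $T$-periodic with mean zero, so $|z_0|$ is $T$-periodic. All frequencies of $z_0$ lie in $[-\omega,\omega]$, and Bernstein's inequality gives

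$$\bar d=\max|\dot z_0-i\omega z_0|\le2\omega\max|z_0| .$$

On the visits, $|d_b|\le\bar d(\pi\tau/T)^k=\epsilon$. Lemma 5 gives an error of at least $\bar d/(2c)-\epsilon T>\bar e$. ∎

**Remark 2.** The two exponents have a simple explanation. For a scalar system, the state measured at the end of a blackout supplies one extra constraint on the disturbance. A rotating drift can cancel the effect of the disturbance over the blackout, so that this measurement adds nothing.

## VI. Switching Trajectory Design

As in Theorem 1 of [1], the results above concern a switching signal and its dwell times. To realize the sufficient conditions with a feedback region $\mathcal F$, the cushion of [1] can be used. During each scheduled visit, keep $\bar x_d$ at points whose closed $\bar e$-ball lies in $\mathcal F$. Between visits, let $\bar x_d$ travel to the desired path and back within time $T$. The error bound then guarantees feedback throughout every scheduled visit.

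For Theorems 2 and 3, the transient can be spent inside $\mathcal F$. If the first visit lasts until the time $t_1$ of Section IV, the tolerance holds for all $t\ge0$. In Theorem 2, a first visit of length $MT$ suffices by (19).

The impossibility results assume that no state information arrives during a blackout. They do not cover information obtained from unscheduled entries into $\mathcal F$.

### A. Design example

The experiment in [1] uses a single integrator ($c=0$), and the simulation uses a drift with $c=0.5$. The table gives the leading terms for these two Lipschitz classes, with $\tau\ge\tau_0$. The bandwidth in the last column is illustrative.

| Requirement | $c=0$ | $c=\Omega=0.5$ |
|---|---|---|
| Either bound, $\tau/L\to\infty$ | $\dfrac{2L}{\pi\Omega}$ | $L$ |
| Uniform bound, $\tau/L\to0$ | $\dfrac{L}{\Omega\ln(L/\tau)}$ | $\dfrac{2\operatorname{arsinh}(1)\,L}{\ln(L/\tau)}$ |
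| Ultimate bound, $\tau/L\to0$ | $\dfrac{\pi L}{\Omega\ln(L/\tau)}$ | $\dfrac{2\pi L}{\ln(L/\tau)}$ |

Consider the single integrator with exact measurements and $\bar e<\bar d/\Omega$. Without spectral information, Remark 1 forces $T<1/\Omega$. Under Assumption 1 with small $\epsilon$, arbitrarily short visits suffice for an ultimate bound exactly when $T<2\pi/\Omega$. The required visit length is of order $\epsilon$ for $2\pi\le\Omega T<3\pi$, of order $\epsilon^{1/2}$ for $3\pi\le\Omega T<4\pi$, and so on. Beyond $2\pi/\Omega$, no reset of the estimate can remove the minimum dwell time.

## VII. Conclusion

For nearly band-limited disturbances, the maximum dwell time of [1] can be made arbitrarily large as the residual vanishes, and (8) gives its optimal leading term for a uniform error bound. Theorems 2 and 3 quantify the further gain available after a transient.

Two cases remain open. When $\tau$ is comparable to $L$, the value of $T_{\rm ult}$ is only bracketed by Theorem 1 and (15). In Theorem 3, the upper bound is not shown to be tight when $n\ge2$ and $0<c<(k+2)\pi/T$. The controller uses high gain and an exact consistency test, so input limits and efficient computation also require further study.

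## Appendix

*Proof of Lemma 3.* In the upper half-plane, define

$$\theta'(\zeta)=\Omega\sqrt{\frac{\zeta^2-b^2}{\zeta^2-\alpha^2}},\qquad u(\zeta)=\operatorname{Im}\int_b^\zeta\theta' .$$

The radicand avoids $(-\infty,0]$, and the root with positive real part is used. The boundary singularities are integrable, so $u$ extends continuously to $\mathbb R$. Extend it to $\mathbb C$ by $u(\bar\zeta)=u(\zeta)$. Property (d) follows from $|\nabla u|=|\theta'|$.

On $\mathbb R$, the function $u$ is even, vanishes for $|s|\ge b$, and is constant on $[-\alpha,\alpha]$. On $(\alpha,b)$,

$$u'(s)=\Omega\sqrt{\frac{b^2-s^2}{s^2-\alpha^2}} .$$

This derivative decreases from $\infty$ to $0$ and equals $\mu$ at $s=\alpha+\xi(\mu)$. Integrating over its level sets gives, for $s\ge0$,

$$-u(\alpha+s)=\int_0^\infty\max(\xi(\mu)-s,0)\,d\mu\ \ge\ c(\mathcal T-s).$$

Equality holds at $s=\xi(c)$, which proves (b). At $s=0$ the identity gives $u(\alpha)=-L$ and (9).

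The upward normal derivative of $u$ on $\mathbb R$ is $\operatorname{Re}\theta'\ge0$, and it vanishes for $\alpha<|s|<b$. Hence $u$ is subharmonic on $\mathbb C$ and harmonic on

$$\mathcal O=\mathbb C\setminus\{s\in\mathbb R:\ |s|\le\alpha\text{ or }|s|\ge b\}.$$

Since $\theta'=\Omega+O(|\zeta|^{-2})$ at infinity, $u-\Omega|\operatorname{Im}\zeta|$ is bounded. It is nonpositive on $\mathbb R$, so the maximum principle in each half-plane gives (a).

For $g$ as in (c), the function $\ln|g|-u$ is subharmonic in $\mathcal O$ and is bounded above by (2). It is nonpositive at every finite boundary point. The Phragmén–Lindelöf principle gives (c).

Finally, (7) gives $L\ge\pi\Omega B/2$ and $\xi(c)\ge B\Omega^2/(\Omega^2+c^2)$. Monotonicity of $\xi$ gives $\xi(c)\le\mathcal T\le B$. By (9),

$$L\le\Omega\sqrt{b^2-\alpha^2}\,\operatorname{arcosh}(b/\alpha)\le CB\ln(3+B/\alpha)\le CB\ln L,$$

where the last step uses $B\le2L/(\pi\Omega)$ and $\alpha\ge\tau_0/2$. This proves (10). ∎

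*Proof of Lemma 4.* Write $\zeta=s+ir$. Convolve $w$ with a smooth radial probability density supported in the unit disc, and subtract $\Omega$. The result is a smooth subharmonic function $W\le\Omega|r|$.

The Poisson inequality for $W-\Omega r$ at the point $i$ gives

$$\int_{\mathbb R}\frac{|W(s)|}{1+s^2}\,ds<\infty .$$

Consequently, $\int_{-R}^0|W(s)|\,ds=o(R^2)$.

Let $\kappa=\pi/R$. On the rectangle $Q=[-R,0]\times[-Y,Y]$, define

$$\Phi=\sin(\kappa|s|)\,\frac{\sinh(\kappa(Y-|r|))}{\sinh(\kappa Y)} .$$

This function vanishes on $\partial Q$ and is harmonic in the upper and lower halves of $Q$. Green's identity on the two halves gives

$$\int_Q\Phi\,\Delta W=\int_{\partial Q}W\,|\partial_n\Phi|-2\kappa\coth(\kappa Y)\int_{-R}^0W(s)\sin(\kappa|s|)\,ds .$$

On each vertical side, $|\partial_n\Phi|\le\kappa e^{-\kappa|r|}$, so that side contributes at most $2\Omega/\kappa$. The horizontal sides contribute at most $4\Omega Y/\sinh(\kappa Y)$. Letting $Y\to\infty$ yields

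$$\int_{-R<s<0}\sin(\kappa|s|)e^{-\kappa|r|}\,\Delta W\le\frac{4\Omega R}{\pi}+o(R).$$

The measure $\Delta W/(2\pi)$ dominates the mollification of $\mu_0$. The left side is therefore at least

$$2\pi\varrho\int_{-R}^0\sin(\kappa|s|)\,ds+o(R)=4\varrho R+o(R).$$

Hence $\varrho\le\Omega/\pi$. ∎
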